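\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\bV}{\overline V}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\bf Bartlett correction without smoothing for the empirical likelihood of an
expectile model with nuisance parameters and possibly missing responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an expectile regression whose response may be missing at random, and the
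empirical likelihood (EL) ratio for some of its coefficients, the others being profiled out.
The constraints are not differentiable, so the existing higher-order theory of EL does not
apply, and it has been proposed to smooth them. We prove that smoothing is unnecessary.
The unsmoothed ratio has coverage error $O(n^{-1})$, and a Bartlett correction reduces it to
$O(n^{-2})$, as for a regular parametric likelihood. The expansion of its distribution keeps
the classical form until order $n^{-5/2}$, where a new term appears, which we compute
exactly. An estimated Bartlett factor gives error $O(n^{-2+\eta})$ for any prescribed
$\eta>0$. The results hold for every continuous piecewise linear score, and allow
heteroscedastic errors, discrete covariates and instrumental variables.
\end{abstract}

\section{Introduction}

A main reason for using the empirical likelihood (EL) of Owen (1990) is its accuracy.
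DiCiccio, Hall and Romano (1991) showed for smooth functions of means that the EL ratio is
Bartlett correctable: dividing it by one constant $1+B/n$ lowers the error of the chi-square
approximation from $O(n^{-1})$ to $O(n^{-2})$ at all levels at once.

Ciuperca (2023) develops EL for the expectile regression of Newey and Powell (1987) with
responses missing at random. The expectile score contains an indicator and is not
differentiable, so that paper replaces the indicator by a kernel distribution function and
studies first-order limits. Its simulations show that accuracy is a real concern. For
exponential errors and $n=100$, a quadratic approximation of the smoothed ratio has coverage
between $0.72$ and $0.89$ at nominal level $0.95$. This raises the question whether expectile
EL has the accuracy for which EL is usually chosen, and whether smoothing is needed for it.
If the hypothesis fixes every coefficient, differentiability plays no role. The problem arises
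when some coefficients are profiled out, as in a confidence interval for one coefficient or a
test of a submodel.

Let us review what is known. Chen and Cui (2006, 2007) prove Bartlett correctability with
nuisance parameters and for the moment restrictions of Qin and Lawless (1994). Matsushita and
Otsu (2013) prove it for the test of overidentifying restrictions. These are the closest
results to ours. They require several derivatives of the estimating function, and Cram\'er's
condition for a vector containing these derivatives. The expectile score has no second
derivative, and its first derivative takes only two values.

For nonsmooth estimating functions, Molanes-L\'opez, Van Keilegom and Veraverbeke (2009) and
Parente and Smith (2011) obtain first-order chi-square limits. So does the recent preprint
arXiv:2612.28112 for subsampled expectile regression. Chen and Hall (1993), Whang (2006) and
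Kaplan and Sun (2017) obtain expansions for quantile models after smoothing, mainly for
hypotheses that fix the whole parameter. Without smoothing, Lee, Ullah and Wang (2018) and
Franguridi, Gafarov and W\"uthrich (2020) study the second-order bias of expectile and quantile
estimators, respectively. We know of no earlier Bartlett correction for a profile EL ratio
whose constraints are not differentiable.

We prove that the unsmoothed profile ratio is Bartlett correctable with the full classical
remainder $O(n^{-2})$, and we find the first term at which its distribution departs from the
classical form. The usual method of proof meets the following obstacle. About $n^{1/2}$
residuals change sign between the true parameter and its estimate. They contribute to the ratio
a term of order $n^{-3/4}$ which is not a polynomial in sample means, and even the square of
this term is much larger than $n^{-2}$. We therefore do not expand the ratio at the true
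parameter. We count the critical points of the EL function with signs, which gives the Euler
characteristic of its sublevel sets. The expected count involves only one parameter value at a
time, and it has a regular expansion. We then compute its difference from the coverage
probability.

The proof adapts several known ideas. The Euler characteristic method comes from the theory of
random fields (Takemura and Kuriki, 2002; Adler and Taylor, 2007). Skovgaard (1990) and
Almudevar, Field and Robinson (2000) find densities of M-estimators by counting roots, and
Koenker and Bassett (1978) sum over the exactly fitted observations. The link between
saddlepoint forms and Bartlett correction is due to Barndorff-Nielsen and Cox (1984), and the
parity argument to Barndorff-Nielsen and Hall (1988). We also use the dual likelihood of
Mykland (1995), and integration by parts in the manner of Bally and Caramellino (2016).

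Section \ref{s2} gives the model and the assumptions. Section \ref{s3} states the expansion and
compares it with what smoothing gives. Section \ref{s4} treats the estimated Bartlett factor.
All proofs are in Section \ref{s5}.

\section{Notations, model and assumptions}\label{s2}

Vectors are columns and $|\cdot|$ is the Euclidean norm. We write $F_q$ for the $\chi^2(q)$
distribution function, $\phi$ for the standard normal density in any dimension, and $C$ for
constants that do not depend on $n$.

Consider the model
\[
Y_i=X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,
\]
with $X_i\in\R^p$. Let $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise. We also
observe $Z_i\in\R^m$. The dimensions $p\ge1$ and $q\equiv m-p\ge1$ are fixed. The estimating
function is
\[
g_i(\beta)\equiv\delta_i\,\psi(Y_i-X_i^\top\beta)\,Z_i .
\]
Here $\psi$ is continuous and piecewise linear, with a finite nonempty set $\mathcal K$ of
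knots. Its slope jumps by $\Delta_k\equiv\psi'(k+)-\psi'(k-)\neq0$ at $k\in\mathcal K$. The
expectile score of index $\tau\ne1/2$ is $\psi(r)=|\tau-\one_{r<0}|\,r$, with
$\mathcal K=\{0\}$ and $\Delta_0=2\tau-1$. Huber's score and its asymmetric versions are other
examples.

For a compact set $\mathcal B$ with $\beta^0$ in its interior, define
\[
\mathcal R_n(\beta)\equiv-2\sup\Big\{\sum_{i=1}^n\log(np_i);\ p_i\ge0,\ \sum_{i=1}^np_i=1,\
\sum_{i=1}^np_ig_i(\beta)=0\Big\},\qquad
T_n\equiv\min_{\beta\in\mathcal B}\mathcal R_n(\beta),
\]
and let $\widehat\beta_n$ be a minimizer. To test given values of $q$ coefficients in a
regression on $Z$, subtract their contribution from the response and let $X$ contain the other
$p$ covariates. Then $T_n$ is the profile EL ratio. If $Z$ is a vector of instruments, $T_n$ is
the EL test of overidentifying restrictions.

Let $\Omega\equiv\E[\delta\psi(\varepsilon)^2ZZ^\top]$ and
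$G\equiv\E[\delta\psi'(\varepsilon)ZX^\top]$. We assume:
\begin{description}
\item[(A1)] The vectors $(\delta_i,X_i,Z_i,\varepsilon_i)$ are i.i.d., $X$ and $Z$ are bounded,
and $\delta\varepsilon$ has moments of all orders.
\item[(A2)] On a fixed neighborhood of $\mathcal K$, the law of $\varepsilon$ given $(X,Z)$ and
$\delta=1$ has a density $f(\cdot|X,Z)$. This density is bounded, is bounded away from zero and
has bounded derivatives of every order, all uniformly in $(X,Z)$.
\item[(A3)] $\beta^0$ is the unique zero of $\E[g_1(\beta)]$ in $\mathcal B$, the matrix
$\Omega$ is positive definite, and $G$ has rank $p$.
\end{description}

In an expectile regression on $Z$ with responses missing at random, (A3) holds under the null
hypothesis as soon as $\E[\delta ZZ^\top]$ is positive definite, since the expected loss is then
strictly convex. Ciuperca (2023) also assumes a bounded design. We require more moments and more
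smoothness of the density than that paper, and have not tried to minimize either. On the other
hand, $\varepsilon$ may depend on the covariates and the probability of response may be unknown.
The covariates may be discrete. Normal errors and shifted exponential errors are both allowed.

\section{Unsmoothed expectile EL method}\label{s3}

Let $\Sigma\equiv(G^\top\Omega^{-1}G)^{-1}$ and
$\Pi\equiv\Omega^{-1}-\Omega^{-1}G\Sigma G^\top\Omega^{-1}$, and define
\begin{equation}\label{kappa}
\kappa\equiv\frac{\Gamma(q/2)}{24\sqrt\pi\,\Gamma((q+3)/2)}
\sum_{k\in\mathcal K}|\Delta_k|^3\,
\E\big[\delta f(k|X,Z)\,(X^\top\Sigma X)^2\,(Z^\top\Pi Z)^{3/2}\big].
\end{equation}

\begin{theorem}\label{main}
Under assumptions (A1)--(A3), there are constants $B,B_1,B_2$ such that, for every $\eta>0$ and
uniformly for $x$ in compact subsets of $(0,\infty)$,
\[
\PP[T_n\le x]=F_q(x)-F_q'(x)\Big\{\frac{Bx}{n}+\frac{B_1x+B_2x^2}{n^2}
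+\frac{\kappa\,x^{3/2}}{n^{5/2}}\Big\}+O(n^{-3+\eta}).
\]
\end{theorem}

The first term in braces is linear in $x$, and there is no term between the orders $n^{-1}$ and
$n^{-2}$. A Taylor expansion of $F_q$ therefore gives the Bartlett correction.

\begin{corollary}
Under assumptions (A1)--(A3), uniformly for $x$ in compact subsets of $(0,\infty)$,
\[
\PP[T_n\le x]=F_q(x)+O(n^{-1}),\qquad
\PP\Big[\frac{T_n}{1+B/n}\le x\Big]=F_q(x)+O(n^{-2}).
\]
\end{corollary}

\begin{remark}
(i) If $X$ contains an intercept then $\kappa>0$. An expansion in integer powers of $1/n$, as in
smooth models, is then false at order $n^{-5/2}$. The new term always lowers the coverage.

(ii) As an example, compare the expectiles of two groups. Take $\delta=1$, $X=1$ and
$Z=(1,D)^\top$, where $D=\pm1$ with equal probabilities, independently of $\varepsilon$. Then
$\kappa=|1-2\tau|^3f(0)(\E\psi(\varepsilon)^2)^{1/2}/\{24(\E\psi'(\varepsilon))^4\}$.

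(iii) The proof uses the continuity of $\psi$. The quantile score is not covered.
\end{remark}

We now compare with smoothing. Let $L$ be the distribution function of a symmetric kernel
density on $[-1,1]$ with variance $\sigma_L^2$. Ciuperca (2023) replaces the expectile score by
$\psi_h(r)=\{\tau+(1-2\tau)L(-r/h)\}r$, with $h\to0$ and $n^{1/3}h\to\infty$. Denote the
resulting ratio by $\mathcal R_n^h$.

\begin{proposition}\label{smooth}
Suppose that (A1)--(A3) hold for the expectile score, that $\E[\delta f(0|X,Z)Z]\ne0$, that
$n^{1/3}h\to\infty$ and that $nh^4$ is bounded. Then, for each $x>0$, the difference
$F_m(x)-\PP[\mathcal R_n^h(\beta^0)\le x]$ is eventually positive and has exact order $nh^4$.
\end{proposition}

With these bandwidths the coverage error is thus of larger order than $n^{-1/3}$, even without
nuisance parameters. For $h=n^{-1/4}$ it does not tend to zero. In general, Theorem 3.3 of
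Ciuperca (2023) therefore needs the additional condition $nh^4\to0$.

\section{Estimation of the Bartlett factor}\label{s4}

The proof of Theorem \ref{main} produces $B$ by finitely many operations on Taylor coefficients.
We do not write it in closed form. It depends on quantities of two types,
\begin{equation}\label{theta}
\E\big[\delta P(X,Z)\psi(\varepsilon)^{l}\psi'(\varepsilon)^{l'}\big]
\qquad\text{and}\qquad \E\big[\delta P(X,Z)f^{(l)}(k|X,Z)\big],
\end{equation}
where $P$ is a monomial and $k\in\mathcal K$. Let
$\widehat\varepsilon_i=Y_i-X_i^\top\widehat\beta_n$. We estimate the first type by a sample mean
over these residuals, and the second by
\[
\frac1{nh^{l+1}}\sum_{i=1}^n\delta_iP(X_i,Z_i)K^{(l)}\Big(\frac{k-\widehat\varepsilon_i}{h}\Big).
\]
Here $h=n^{-\gamma}$, and $K$ is a smooth compactly supported kernel of order at least
$1/\gamma$. The ratio $T_n$ itself remains unsmoothed.

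\begin{theorem}\label{feasible}
Suppose that assumptions (A1)--(A3) hold.

(i) We have $B=\mathfrak B(\theta)$, where $\theta$ is a finite vector of quantities
(\ref{theta}) which includes $\Omega$ and $G$. The function $\mathfrak B$ depends only on
$(m,p,\psi)$, and it is smooth where $\Omega$ is positive definite and $G$ has rank $p$.

(ii) Let $\widehat B$ be $\mathfrak B(\widehat\theta)$ truncated to $[-\sqrt n,\sqrt n]$, or zero
if this is undefined. For every $\eta>0$ there is $\gamma>0$ such that, for each $x>0$,
\[
\PP\Big[\frac{T_n}{1+\widehat B/n}\le x\Big]=F_q(x)+O(n^{-2+\eta}).
\]
\end{theorem}

\section{Proofs}\label{s5}

Fix a small $\eta>0$. We write $\tO(a_n)$ for $O(n^{c\eta}a_n)$, where $c$ does not depend on
$\eta$. Since $\eta$ is arbitrary, it suffices to prove the theorems with remainders
$\tO(n^{-3})$ and $\tO(n^{-2})$. An event is \emph{overwhelming} if its complement has
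probability $O(n^{-M})$ for every $M$. Throughout, $n$ is large.

\subsection{Proofs of results in Section \ref{s3}}

The statistic $T_n$ and the constant $\kappa$ are invariant under nonsingular linear changes of
$Z$ and of the parameter. We may therefore assume $\Omega=I_m$ and $G=(I_p,0)^\top$. For
$z\in\R^m$, let $z^{(1)}$ be its first $p$ and $z^{(2)}$ its last $q$ coordinates. Then
$X^\top\Sigma X=|X|^2$ and $Z^\top\Pi Z=|Z^{(2)}|^2$. We use the parameters $b=\beta-\beta^0$ and
$t=\sqrt n\,b$, and write
\[
r_i=\varepsilon_i-X_i^\top b,\qquad g_i(b)=\delta_i\psi(r_i)Z_i,\qquad
J_i(b)=\delta_i\psi'(r_i)Z_iX_i^\top .
\]

\noindent\underline{Reduction to sample moments.}
Let $V_i(b)$ be the vector of all monomials of degree $1$ to $8$ in the entries of
$(g_i(b),J_i(b))$. Let $\bV$ and $\bar g$ be the sample means of $V_i$ and $g_i$, and let
$\mu=\E V_1(0)$. The covariance matrix of $V_1$ may be singular.

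The function $(a,b)\mapsto\E\exp(\mathrm i\,a^\top V_1(b))$ is smooth for $b$ near $0$. To see
this, use a smooth partition of unity in $\varepsilon$. Away from the knots, differentiate under
the expectation, using (A1). Near the knots, change variable to $r$ and differentiate the
density, using (A2).

For a vector $v$ near $\mu$ and a polynomial $P(g,J)$ of degree at most $8$, let $v[P]$ be the
number obtained by replacing each monomial by the corresponding coordinate of $v$. Put
$\ell(z)=\sum_{l=1}^8(-1)^{l-1}z^l/l$. By the implicit function theorem,
$\lambda\mapsto v[\ell(\lambda^\top g)]$ has a unique maximizer $\lambda(v)$ near $0$, which is
smooth in $v$. Define, with $\lambda=\lambda(v)$,
\[
H(v)=v[\ell(\lambda^\top g)],\qquad \Theta^{(1)}(v)=v[\ell'(\lambda^\top g)J^\top\lambda].
\]
On the set $\{v[g]=0\}$, the functions $\lambda$ and $\Theta^{(1)}$ vanish, and $H$ vanishes to
second order. By Taylor's formula with integral remainder, $\Theta^{(1)}$ is a linear form and
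$2H$ is a quadratic form in $v[g]$, with matrices that are smooth in $v$ and equal $G^\top$ and
$I_m$ at $\mu$. Express this quadratic form in the variables $(\Theta^{(1)},v[g^{(2)}])$ and
complete the square. We obtain a smooth map $\Theta=(\Theta^{(1)},\Theta^{(2)})$ into $\R^m$ and
a smooth matrix $M(v)$ such that
\begin{equation}\label{root}
2H=|\Theta^{(2)}|^2+\Theta^{(1)\top}M\,\Theta^{(1)},\qquad
\Theta(v)=v[g]+O(|v-\mu|^2)=\lambda(v)+O(|v-\mu|^2).
\end{equation}

Let $y$ be independent of the data and uniform on the ball of radius $n^{-10}$ in $\R^p$, with
density $\pi_n$. This small perturbation will let us use the area formula. On
$\T=\{|t|\le n^\eta\}$ define
\[
R(t)=2nH(\bV(t/\sqrt n))+2y^\top t,\qquad R_*=R(t_*)=\min_\T R,\qquad
E_x=\{t\in\T;\ R(t)\le x\}.
\]
The hyperplanes $\{t;\ r_i=k\}$, for $\delta_i=1$, $X_i\ne0$ and $k\in\mathcal K$, cut $\T$ into
cells. By (A2), almost surely the hyperplanes through any point of $\T$ have linearly
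independent normals.

Let $\mathcal E$ be the event on which
\[
\max_i\sup_{\mathcal B}|g_i|\le n^\eta,\qquad
\sup_{\mathcal B}|\bV-\E V_1|\le\tfrac14n^{\eta-1/2},
\]
and each ball of radius $z\le 2n^\eta$ centered in $\T$ meets at most $C\sqrt n\,z+n^\eta$
hyperplanes. This event is overwhelming. The first bound follows from (A1). For the second, the
coordinates of $V_1(b)$ are finite sums of products of functions from VC classes, with envelopes
having all moments. The supremum of the empirical process therefore has bounded moments of all
orders (van der Vaart and Wellner, 1996, Theorem 2.14.1). The third follows from (A2),
Bernstein's inequality and a union bound over a grid of mesh $1/n$. On $\mathcal E$, both
$\bV-\mu$ and $\lambda(\bV)$ are $O(n^{\eta-1/2})$ throughout $\T$.

\medskip\noindent\underline{Critical points.}
Inside a cell, $\partial g_i/\partial b=-J_i$ is constant, so $\partial\bV/\partial b$ is a fixed
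linear function of $\bV$. The envelope theorem and (\ref{root}) give, on $\mathcal E$ and inside
each cell,
\begin{equation}\label{hess}
\tfrac12\nabla R=y-\sqrt n\,\Theta^{(1)}(\bV),\qquad \tfrac12\nabla^2R=I_p+\tO(n^{-1/2}).
\end{equation}
Suppose that $t$ lies on exactly $j\ge0$ hyperplanes, given by observations $i\in S$ and knots
$k_i$. For $\vartheta\in[0,1]^S$, compute $\bV$ using the slope
$\psi'(k_i-)+\vartheta_i\Delta_{k_i}$ in $J_i$ for $i\in S$. Since $\lambda(\bV)$ does not
involve the $J_i$,
\begin{equation}\label{grad}
d(t,\vartheta)\equiv y-\sqrt n\,\Theta^{(1)}(\bV)
=d(t,0)-n^{-1/2}\sum_{i\in S}\vartheta_ic_iX_i,\qquad
c_i\equiv\Delta_{k_i}\,\ell'(\lambda^\top g_i)\,\lambda^\top Z_i .
\end{equation}
The vertices of the cube give the one-sided gradients of $R/2$. We call $(t,\vartheta)$ a
\emph{critical point of order $j$} if $d(t,\vartheta)=0$. Its \emph{sign} is
$\prod_{i\in S}\mathrm{sgn}(c_i)$, and we attach to it the vector
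$u=\sqrt n\,\Theta^{(2)}(\bV)$. By Sard's theorem, for almost every $y$ no critical point has
some $c_i=0$ or some $\vartheta_i\in\{0,1\}$. By (\ref{root}), on $\mathcal E$ each critical
point satisfies
\begin{equation}\label{atcrit}
R(t)=|u|^2+O(n^{-9}),\qquad c_i=n^{-1/2}\Delta_{k_i}u^\top Z_i^{(2)}+\tO(n^{-1}).
\end{equation}

Let $\mathcal X$ denote the Euler characteristic of a finite union of compact convex sets. It
equals $1$ on nonempty convex sets and on star-shaped sets, and it extends linearly to linear
combinations of indicators of compact convex sets.

\begin{lemma}\label{geom}
Almost surely on $\mathcal E$, the following statements hold.

(i) For bounded $x$,
$\{R_*\le x-n^{-3}\}\subset\{T_n\le x\}\subset\{R_*\le x+n^{-3}\}$.

(ii) There are balls $U_0\subset U_1$ centered at $t_*$, with radii $\tO(n^{-1})$, and a number
$w_n=\tO(n^{-2})$, $w_n\ge n^{-2}$, such that $U_0$ contains all critical points and
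$U_0\subset E_{R_*+w_n}\subset\mathrm{int}\,U_1$. For $x\ge R_*+w_n$, the set $E_x$ is
star-shaped.

(iii) For $x\le n^{2\eta}/4$, $\mathcal X(E_x)$ is the sum of the signs of the critical points in
$E_x$. The signs of all critical points sum to $1$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{geom}.}
(i) Recall that $\mathcal R_n=2\sup_\lambda\sum_i\log(1+\lambda^\top g_i)$. By (A3),
$\sqrt n|\bar g|\ge0.6n^\eta$ when $|t|\ge0.9n^\eta$. Taking
$\lambda=cn^{\eta-1/2}\bar g/|\bar g|$ with $c$ small, and using $\log(1+z)\ge z-z^2$ near $0$,
shows that $\mathcal R_n\to\infty$ uniformly on that part of $\mathcal B$.

On $\T$ we have $\sqrt n|\bar g|\le2n^\eta$. The dual objective is concave, with Hessian
$-n(I_m+o(1))$ on the ball $|\lambda|\le5n^{\eta-1/2}$, so its maximum lies in this ball. There,
replacing $\log(1+z)$ by $\ell(z)$ changes it by $\tO(n^{-7/2})$. Hence
$\mathcal R_n=R+\tO(n^{-7/2})$ on $\T$, which proves (i). We note also that
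$R(0)\le0.1n^{2\eta}$, while $R\ge0.3n^{2\eta}$ for $|t|\ge0.9n^\eta$. Thus $t_*$ and the sets
$E_x$ in (iii) stay away from the boundary of $\T$.

(ii) By (\ref{grad}), $\nabla R$ jumps by $\tO(n^{-1})$ across each hyperplane. At $t_*$, the
derivatives in two opposite directions are nonnegative and their sum is $\tO(n^{-1})$, so each is
$\tO(n^{-1})$. Now use (\ref{hess}) and the bound on the number of hyperplanes. For each unit
vector $e$, the one-sided derivatives of $z\mapsto R(t_*+ze)$, $z>0$, equal
$2z(1+o(1))+\tO(n^{-1})$. At a critical point they are $\tO(n^{-1})$, so there $z=\tO(n^{-1})$.

Choose $U_0$ large enough to contain the critical points and to make these derivatives exceed
$z$ outside $U_0$. Integrating in $z$ gives $w_n$ and $U_1$. Since $R$ increases along rays
outside $U_0$, every $E_x$ containing $U_0$ is star-shaped.

(iii) Let $F$ run over the closed faces of the hyperplane arrangement. The faces containing a
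point that lies on $j$ hyperplanes are indexed by $\{-,0,+\}^j$. Hence
$\sum_F(-1)^{\mathrm{codim}F}\one_F=(1-1+1)^j=1$. By (\ref{hess}), $R$ is strictly convex on each
$F\cap\T$. Therefore
\[
\mathcal X(E_x)=\sum_F(-1)^{\mathrm{codim}F}\,\one\{\min_{F\cap\T}R\le x\}.
\]
Group the faces according to their minimizer $t\in E_x$. Near $t$, use affine coordinates
consisting of $(r_i)_{i\in S}$ and $p-j$ others. By (\ref{grad}), the left and right derivatives
of $R/2$ in $r_i$ have the form $d_i$ and $d_i+c_i$, whatever the sides chosen for the other
hyperplanes. The derivatives in the remaining coordinates do not depend on the sides.

The point $t$ contributes only if these remaining derivatives vanish. In that case, convexity
shows that its contribution is
\[
\prod_{i\in S}\big(\one_{d_i\le0}-1+\one_{d_i+c_i\ge0}\big).
\]
For almost every $y$, this is the sign of $t$ if $t$ is critical, and zero otherwise. The last
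claim follows by taking $x=R_*+w_n$. \fin

The next lemma concerns one fixed value of $t$. Choose a compact interval $I$, free of knots, in
the interior of the neighborhood in (A2), on which the slope of $\psi$ is nonzero. Choose a smooth
$\omega\ge0$, not identically zero, supported inside $I$. The matrix
$W_n=n^{-1}\sum_i\delta_i\omega(\varepsilon_i)Z_iZ_i^\top$ has a positive definite mean. Let
$\varpi_n$ be a fixed smooth cutoff function of $W_n$, equal to $1$ near this mean and supported
in a compact set of positive definite matrices. Let $\varpi(v)$ be a smooth cutoff equal to $1$
near $\mu$, with sufficiently small support. We add the overwhelming event $\{\varpi_n=1\}$ to
$\mathcal E$.

\begin{lemma}\label{dens}
Fix $j\ge0$. Let $\bV=n^{-1}\{w+\sum_{i>j}V_i(t/\sqrt n)\}$ with $w$ nonrandom, and omit the
first $j$ terms from $W_n$. Let $A(v,1/n)$ be smooth in both arguments and vanish for $v$ outside
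the support of $\varpi$. Then the signed measure
$\E[\varpi_nA(\bV,1/n)\one\{\sqrt n\,\Theta(\bV)\in\cdot\,\}]$ has a continuous density. Its
value at $(y,u)$ is
\[
\phi(t)\phi(u)\sum_{l=0}^5n^{-l/2}Q_l(t,u)+\tO(n^{-3}).
\]
Here $Q_0=A(\mu,0)$, and $Q_l$ is a polynomial such that
\[
Q_l(-t,-u)=(-1)^lQ_l(t,u),\qquad \deg_uQ_l\le l .
\]
The expansion is uniform over $t\in\T$, $|y|\le n^{-10}$, $u\in\R^q$, bounded $w$, and functions
$A$ with given bounds on their derivatives.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{dens}.}
Let $\Phi(\xi)$ be the Fourier transform of the measure.

\underline{Step I: large $\xi$.} For $a=1,\dots,m$, put
\[
D_a=n^{-1/2}\sum_{i>j}\delta_iZ_{ia}\,\omega(\varepsilon_i)\frac{\partial}{\partial\varepsilon_i},
\qquad
N_a=-n^{-1/2}\sum_{i>j}\delta_iZ_{ia}\frac{(\omega f)'}{f}(\varepsilon_i|X_i,Z_i).
\]
Integration by parts in each $\varepsilon_i$ gives $\E[D_aF]=\E[FN_a]$. The variable $N_a$ is a
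normalized sum of bounded centered terms, so its moments are bounded. For $\varepsilon_i\in I$,
the vector $V_i$ is a polynomial in $\varepsilon_i$. Hence all iterated $D$-derivatives of
$\sqrt n\,\bV$, $W_n$ and $N_a$ are bounded.

By (\ref{root}), the matrix $\Xi=(D_a\sqrt n\,\Theta_{a'}(\bV))_{a,a'}$ equals
$\psi'|_I\,W_n+O(|\bV-\mu|)$. It has a bounded inverse where $\varpi_nA\ne0$. With
$e_\xi=\exp(\mathrm i\sqrt n\,\xi^\top\Theta(\bV))$, we have
$\mathrm i\,\xi e_\xi=\Xi^{-1}(D_ae_\xi)_a$. Integrating by parts $l$ times gives
$|\Phi(\xi)|\le C_l|\xi|^{-l}$ for every $l$. So the density exists, and the frequencies
$|\xi|>n^\eta$ are negligible in the inversion formula.

\underline{Step II: $|\xi|\le n^\eta$.} Put $s=\mathrm i\xi/\sqrt n$, $b=t/\sqrt n$ and
$\Theta_+(v)=\Theta(v)-v[g]$. On an overwhelming event, $\varpi_n=1$, $\bV-\mu=\tO(n^{-1/2})$ and
$ns^\top\Theta_+(\bV)=\tO(n^{-1/2})$. All moments being finite, we may replace $A$ and $\Theta$ by
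their Taylor polynomials of degree $10$, and obtain
\begin{equation}\label{cf}
\Phi(\xi)=\sum_{l=0}^5\frac1{l!}\,
\E\Big[A(\bV,1/n)\{ns^\top\Theta_+(\bV)\}^l\,e^{ns^\top\bV[g]}\Big]+\tO(n^{-3}).
\end{equation}
By independence, each term is $(\E e^{s^\top g_1(b)})^n$ times a finite sum of integer powers of
$n$ multiplied by smooth functions of $(\xi/\sqrt n,b)$. Moreover
\[
\log\E e^{s^\top g_1(b)}=\Lambda_2(s,b)+O(|s|^3+|b|^3),\qquad
\Lambda_2\equiv\tfrac12s^\top s-b^\top s^{(1)} .
\]
Taylor's formula can therefore be applied to every factor.

To describe the result, regard $s$ and $b$ as formal variables and replace the moments of
$V_1(b)$ by their Taylor series. Consider the formal series
\[
\mathcal F=\E\big[A(\bV,1/n)\exp\{ns^\top\Theta(\bV)\}\big].
\]
Give $s$ and $b$ weight $1$, and $n$ weight $-2$. We use the following consequence of
independence: a moment of order $l$ of $\bV-v$, where $v$ is the common mean of the $V_i$, is a
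polynomial in $1/n$ divisible by $n^{-\lceil l/2\rceil}$. This remains true after a formal
exponential tilt of the law of the $V_i$.

Under the tilt $e^{s^\top g}$, the mean of $V_i$ differs from $\mu$ by terms of weight at least
$1$. So the term of index $l$ in the series continuing (\ref{cf}), divided by $e^{n\Lambda_2}$,
has weight at least $l$. Thus $\Phi(\xi)$ equals $e^{n\Lambda_2}$ times the part of weight at most
$5$ of $e^{-n\Lambda_2}\mathcal F$, up to $\tO(n^{-3})$.

Let $\mathcal C(a,b)=\log\E e^{a^\top V_1(b)}$, as a formal series. By iteration, the system
\begin{equation}\label{saddle}
a=D\Theta(v)^\top s,\qquad v=\nabla_a\mathcal C(a,b)
\end{equation}
has a unique formal solution with constant terms $(0,\mu)$, where $D\Theta$ is the Jacobian
matrix. Put $\Lambda(s,b)=s^\top\Theta(v)-a^\top v+\mathcal C(a,b)$. Its expansion starts with
$\Lambda_2$, and (\ref{saddle}) gives
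\begin{equation}\label{env}
\nabla_s\Lambda=\Theta(v),\qquad \nabla_b\Lambda=\nabla_b\mathcal C(a,b).
\end{equation}
Write $\Theta(\bV)=\Theta(v)+D\Theta(v)(\bV-v)+\rho$, where $\rho$ has order at least $2$ in
$\bV-v$. Let $\E^*$ denote expectation after tilting by $e^{a^\top V}$. The $V_i$ then have mean
$v$, and
\[
\mathcal F=e^{n\Lambda}\;e^{a^\top w-j\mathcal C(a,b)}\;\E^*\big[A(\bV,1/n)\,e^{ns^\top\rho}\big].
\]
By the moment property above, the last two factors contain no positive power of $n$. Writing
$\Lambda_l$ for the homogeneous part of degree $l$ of $\Lambda$, we get
\begin{equation}\label{form}
e^{-n\Lambda_2}\mathcal F=\exp\Big(n\sum_{l\ge3}\Lambda_l\Big)\times
\big(\text{a power series in }s,\,b,\,1/n\big).
\end{equation}

\underline{Step III: the degree in $s^{(2)}$.} This step uses the special form of EL. Let
$\lambda$ satisfy $\lambda^{(1)}=0$, that is $G^\top\lambda=0$. Define $v_\lambda$ and
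$a_\lambda$ by
\[
v_\lambda=\E[(1+\lambda^\top g_1(0))V_1(0)],\qquad a_\lambda^\top v=v[\ell(\lambda^\top g)].
\]
Write $\simeq$ for equality up to terms of order $8$ or more in $\lambda$. Since
$e^{\ell(z)}=1+z+O(z^9)$, we have
\[
\nabla_a\mathcal C(a_\lambda,0)\simeq v_\lambda,\qquad
\nabla_b\mathcal C(a_\lambda,0)\simeq\nabla_b\log(1+\lambda^\top\E g_1(b))\big|_{b=0}
=-G^\top\lambda=0 .
\]
Since $(1+z)\ell'(z)=1-z^8$, we also have
$v_\lambda[\ell'(\lambda^\top g)g]\simeq\E g_1(0)=0$. Hence $\lambda(v_\lambda)\simeq\lambda$, and
\[
\nabla H(v_\lambda)\simeq a_\lambda,\qquad \Theta^{(1)}(v_\lambda)\simeq G^\top\lambda=0 .
\]
Differentiating the first identity of (\ref{root}) now gives
$a_\lambda\simeq D\Theta(v_\lambda)^\top s$, where $s^{(1)}=0$ and
$s^{(2)}=\Theta^{(2)}(v_\lambda)=\lambda^{(2)}+O(|\lambda|^2)$. So $(a_\lambda,v_\lambda)$ solves
(\ref{saddle}) to this order for such $s$ and $b=0$.

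By (\ref{env}), $\nabla_s\Lambda\simeq s$ and $\nabla_b\Lambda\simeq0$ on the subspace
$\{s^{(1)}=0,\ b=0\}$. For $3\le l\le8$, the polynomial $\Lambda_l$ and its gradient therefore
vanish on this subspace. Its degree in $s^{(2)}$ is then at most $l-2$, which is the weight of
$n\Lambda_l$.

By (\ref{form}), a term of weight $l\le5$ has degree at most $l$ in $s^{(2)}$. Its total degree in
$(s,b)$ has the parity of $l$. Finally, $n\Lambda_2=-|\xi|^2/2-\mathrm i\,t^\top\xi^{(1)}$, and
Fourier inversion proves the lemma. \fin

\noindent{\bf Proof of Theorem \ref{main}.}

\underline{Step I: a counting formula.} Consider critical points with $S=\{1,\dots,j\}$ and knots
$k_1,\dots,k_j$. For every $t\in\T$, compute $\bV$ with the first $j$ residuals set equal to their
knots, and with the slopes given by $\vartheta$. This $\bV$ has the form in Lemma \ref{dens}, and
it does not involve $\varepsilon_1,\dots,\varepsilon_j$. The critical points in question are the
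solutions $(t,\vartheta)$ of
\[
\Big(\sqrt n\,\Theta^{(1)}(\bV),\ (k_i+X_i^\top t/\sqrt n)_{i\le j}\Big)
=\big(y,\ (\varepsilon_i)_{i\le j}\big).
\]
Let $\mathbf X=(X_1,\dots,X_j)$ and $\mathbf A=-\partial_t\sqrt n\,\Theta^{(1)}(\bV)$. The matrix
$\mathbf A$ is a smooth function of $(\bV,1/n)$ which equals $I_p$ at $(\mu,0)$. By (\ref{grad}),
the absolute Jacobian of the left side is $n^{-j}|\mathcal J|$, where
\[
\mathcal J=c_1\cdots c_j\,\det\mathbf A\,\det(\mathbf X^\top\mathbf A^{-1}\mathbf X).
\]
On the support of $\varpi$ both determinants are nonnegative. So $\mathcal J$ has the sign of the
critical point, and it is smooth in $(\bV,1/n)$.

Apply the area formula to the integral over $(y,\varepsilon_1,\dots,\varepsilon_j)$, and sum over
$S$. For a bounded function $\varphi$ of the critical point which does not depend on the
numbering of the observations, we obtain
\begin{align}\label{count}
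\E\sum_{\text{order }j}\mathrm{sign}\cdot\varpi_n\varpi(\bV)\,\varphi
&=\binom nj n^{-j}\sum_{k_1,\dots,k_j}\int_\T\int_{[0,1]^j}
\E\Big[\varpi_n\varpi(\bV)\,\mathcal J\,\varphi\;\pi_n\big(\sqrt n\,\Theta^{(1)}(\bV)\big)\nonumber\\
&\qquad\qquad\times\prod_{i\le j}\delta_if\big(k_i+X_i^\top t/\sqrt n\,\big|X_i,Z_i\big)\Big]
\,d\vartheta\,dt .
\end{align}
The same formula holds without the signs and with $|\mathcal J|$. Observations near a knot do not
enter $\varpi_n$.

The complement of $\mathcal E$ contributes negligibly to the left side. Indeed, for fixed data
there are $O(n^p)$ faces, and $\pi_n=O(n^{10p})$. The area formula in $y$ alone then bounds the
mean number of critical points with $\varpi(\bV)\ne0$ by a fixed power of $n$. On the right side,
we may likewise impose or remove the restriction $|\bV-\mu|\le Cn^{\eta-1/2}$. Under this
restriction, $|\mathcal J|=\tO(n^{-j/2})$.

We record one consequence. Let $M_{j,l}(z)$ count the critical points of order $j$ which satisfy
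$||u|^2-x|\le z$ and have at least $l$ further hyperplanes within distance $\tO(n^{-1})$. For fixed
$t$, a given observation has its hyperplane so close with probability $\tO(n^{-3/2})$. Sum over
the choices of these $l$ observations, condition on them, and include them in $w$.
Lemma \ref{dens} with $A=\varpi$ gives, for $n^{-10}\le z\le x/2$,
\begin{equation}\label{rare}
\E[\one_{\mathcal E}M_{j,l}(z)]=\tO\big(z\,n^{-(j+l)/2}\big).
\end{equation}

\underline{Step II: the expected Euler characteristic.} Let $N(x)$ be the sum of
$\mathrm{sign}\cdot\varpi_n\varpi(\bV)$ over the critical points with $|u|^2\le x$. In
(\ref{count}), condition on $(\delta_i,X_i,Z_i)_{i\le j}$ and apply Lemma \ref{dens} with
$A=\varpi\mathcal J$. Expand the densities $f$ in powers of $t/\sqrt n$, and note that
$\binom njn^{-j}$ is a polynomial in $1/n$. These operations preserve the parity and the bound on
the degree in $u$. Summing over $j\le p$, we get, uniformly for $x\le n^{2\eta}$,
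\[
\E N(x)=\sum_{l=0}^5n^{-l/2}\int_{|u|^2\le x}\int_{\R^p}\overline Q_l(t,u)\phi(t)\phi(u)\,dt\,du
+\tO(n^{-3}),
\]
where $\overline Q_l$ has the two properties of $Q_l$. We have $\overline Q_0=1$, because
$\mathcal J(\mu,0)$ is $1$ for $j=0$ and $0$ for $j\ge1$.

The terms with odd $l$ vanish by symmetry. For $l=2$ and $l=4$, integration in polar coordinates
gives $\int_0^xP_l(z)F_q'(z)dz$, where $P_l$ is a polynomial of degree at most $l/2$. By
Lemma \ref{geom}, $N(n^{2\eta})=1$ on $\mathcal E$. Hence $\int_0^\infty P_lF_q'=0$ for $l=2,4$.
Now
\[
(z^aF_q'(z))'=(a-1+q/2-z/2)\,z^{a-1}F_q'(z),\qquad a=1,2 .
\]
The two integrals therefore have the forms $-BxF_q'(x)$ and $-(B_1x+B_2x^2)F_q'(x)$.

By (\ref{atcrit}) and (\ref{rare}), replacing the condition $|u|^2\le x$ by $R\le x$ has a
negligible effect. Lemma \ref{geom}(iii) yields, for $x$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{EC}
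\E[\one_{\mathcal E}\mathcal X(E_x)]=F_q(x)-F_q'(x)\Big\{\frac{Bx}n+\frac{B_1x+B_2x^2}{n^2}\Big\}
+\tO(n^{-3}).
\end{equation}

\underline{Step III: from the Euler characteristic to the probability.} On $\mathcal E$, let
$\mathcal D=\mathcal X(E_x)-\one\{R_*\le x\}$. By Lemma \ref{geom}(ii), $\mathcal D=0$ unless
$R_*\le x\le R_*+w_n$. In that case $E_x\subset U_1$, and every critical point has
$||u|^2-x|=\tO(n^{-2})$. We distinguish three situations.

If no hyperplane meets $U_1$, then $E_x$ is convex and $\mathcal D=0$.

If two or more hyperplanes meet $U_1$, we bound $|\mathcal D|$ by twice the number of critical
points. By (\ref{rare}) with $j+l\ge2$, this situation contributes $\tO(n^{-3})$ to the
expectation.

Suppose that exactly one hyperplane meets $U_1$. Then $E_x$ is the union of two convex sets. We
have $\mathcal D=1$ if they are nonempty and disjoint, and $\mathcal D=0$ otherwise. In the first
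case $R$ has a local minimum on each side, so the hyperplane meets $U_0$. The minimizer $t_0$ of
$R$ on the hyperplane is then interior to $U_1$. By convexity on each side, $R$ decreases from
$t_0$ in both normal directions. Thus $(t_0,\vartheta)$ is, for some $\vartheta$, a critical point
of order $1$ and negative sign.

Conversely, let $(t_0,\vartheta)$ be such a point, and enlarge $U_1$ beforehand so that it contains
$t_0-d(t_0,0)$ and $t_0-d(t_0,1)$. By (\ref{hess}), the minima on the two sides lie below $R(t_0)$
by $|d(t_0,0)|^2$ and $|d(t_0,1)|^2$, up to factors $1+\tO(n^{-1/2})$. By (\ref{grad}) and
(\ref{atcrit}), the smaller of these two gaps is $\Upsilon+\tO(n^{-5/2})$, where
\[
\Upsilon=n^{-2}\min(\vartheta,1-\vartheta)^2\,\Delta_k^2\,(u^\top Z^{(2)})^2\,|X|^2
\]
and $(X,Z,k)$ belongs to the hyperplane. So $\mathcal D=1$ exactly when $R(t_0)-x$ is positive and
does not exceed this gap.

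Consequently, up to $\tO(n^{-3})$, the expectation $\E[\one_{\mathcal E}\mathcal D]$ lies between
the mean numbers of negative critical points of order $1$ satisfying
$0<|u|^2-x\le\Upsilon\pm\tO(n^{-5/2})$. Here (\ref{rare}) again allows us to ignore the points with
a second hyperplane nearby. For $j=1$, relation (\ref{atcrit}) gives
\[
(-\mathcal J)_+=n^{-1/2}(-\Delta_ku^\top Z^{(2)})_+\,|X|^2+\tO(n^{-1}).
\]
We insert this in the unsigned version of (\ref{count}). By Lemma \ref{dens} with $A=\varpi$, the
density is $\phi(t)\phi(u)+\tO(n^{-1/2})$. Integrate over $t$ and over the thin shell in $u$. With
$e$ uniform on the unit sphere of $\R^q$ and independent of the data,
\begin{align*}
\E[\one_{\mathcal E}\mathcal D]=\frac{x^{3/2}F_q'(x)}{n^{5/2}}
\sum_{k\in\mathcal K}|\Delta_k|^3\,\E\big[\delta f(k|X,Z)|X|^4(e^\top Z^{(2)})_+^3\big]
\int_0^1\min(\vartheta,1-\vartheta)^2d\vartheta+\tO(n^{-3}).
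\end{align*}
The last integral is $1/12$, and
$\E(e^\top z)_+^3=|z|^3\,\Gamma(q/2)/\{2\sqrt\pi\,\Gamma((q+3)/2)\}$. By (\ref{kappa}),
\[
\E[\one_{\mathcal E}\mathcal D]=\kappa\,x^{3/2}F_q'(x)\,n^{-5/2}+\tO(n^{-3}).
\]
Subtracting this from (\ref{EC}) gives the stated expansion for $R_*$. Its terms are locally
Lipschitz in $x$, so Lemma \ref{geom}(i) transfers it to $T_n$. \fin

\noindent{\bf Proof of Proposition \ref{smooth}.}
We have $\psi_h(r)-\psi(r)=(1-2\tau)|r|L(-|r|/h)$ and $\int|z|L(-|z|)dz=\sigma_L^2/2$. The
smoothed estimating function at $\beta^0$ therefore has mean
\[
m_h=\tfrac12(1-2\tau)\sigma_L^2h^2\,\E[\delta f(0|X,Z)Z]+O(h^3)=O(n^{-1/2}),
\]
and its covariance matrix $\Omega_h$ tends to $\Omega$. Let $\bar g_h$ be its sample mean.
Expanding the dual objective as in Lemma \ref{geom}(i) gives
$\mathcal R_n^h(\beta^0)=n\bar g_h^\top\Omega_h^{-1}\bar g_h+\tO(n^{-1/2})$ on an overwhelming
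event.

By the Berry--Esseen theorem for convex sets, $\PP[\mathcal R_n^h(\beta^0)\le x]$ is within
$\tO(n^{-1/2})$ of the noncentral $\chi^2(m)$ distribution function with parameter
$\nu_n=nm_h^\top\Omega_h^{-1}m_h$. That function has a strictly negative continuous derivative in
the noncentrality parameter. Since $\nu_n$ has exact order $nh^4$, which is bounded and much larger
than $n^{-1/3}$, the result follows. \fin

\subsection{Proofs of results in Section \ref{s4}}

\noindent{\bf Proof of Theorem \ref{feasible}.}
(i) In normalized coordinates, $B$ is twice the coefficient of $z$ in $P_2$. By construction, it is
a polynomial in finitely many moments of $V_1(b)$ and their derivatives at $b=0$, and in the
expectations over the first $j$ observations in (\ref{count}). The latter are of the second type
in (\ref{theta}). Differentiating a moment in $b$ gives terms of the first type, together with
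boundary terms at the knots, which are of the second type.

Average this polynomial over the orthogonal changes of coordinates which preserve the
normalization. This does not alter $B$, and the result does not depend on the choice of the
normalizing matrices. These matrices can locally be chosen as smooth functions of $(\Omega,G)$,
which proves (i).

(ii) Take $\gamma=\eta$, with $\eta$ the small number fixed in this section. Write
$\widehat\theta=n^{-1}\sum_i\theta_i(\widehat\beta_n-\beta^0)$, and put
$\zeta_i(b)=\nabla\mathfrak B(\theta)^\top(\theta_i(b)-\theta)$, with sample mean $\bar\zeta$. By
(A2) and the order of the kernel, $\E\theta_1(b)-\theta$ is a linear function of $b$ plus
$\tO(n^{-1})$ on $\T$. As for $\bV$, we have $n^{-1}\sum_i\theta_i-\theta=\tO(n^{-1/2})$ uniformly
on $\T$, on an overwhelming event which we add to $\mathcal E$.

Suppose that $T_n\le2x$. By Lemma \ref{geom} and its proof, $\sqrt n(\widehat\beta_n-\beta^0)$ lies
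in $U_1$. Only $\tO(1)$ hyperplanes meet $U_1$, so $\bar\zeta$ varies by $\tO(n^{-1})$ there. At
each critical point we thus have $\widehat B=B+\bar\zeta+\tO(n^{-1})$, and the observations in $S$
may be omitted from $\bar\zeta$. With $\tilde u=(1-\bar\zeta/(2n))u$, it follows that
\[
|\tilde u|^2=(1+B/n)\,\frac{T_n}{1+\widehat B/n}+\tO(n^{-2})
\]
at every critical point.

Put $x'=(1+B/n)x$. The signs sum to $1$. So the indicator of $\{T_n\le(1+\widehat B/n)x\}$ equals
the signed number of critical points with $|\tilde u|^2\le x'$, unless all of them satisfy
$||\tilde u|^2-x'|=\tO(n^{-2})$. If $T_n>2x$, both quantities vanish.

We now repeat Lemma \ref{dens} with $\Theta^{(2)}$ multiplied by $1-\bar\zeta/(2n)$, and with an
additional smooth cutoff which keeps $\bar\zeta$ bounded. Step I is unchanged, because the kernel
terms vanish for $\varepsilon_i\in I$. In Step II, the Fourier transform gains the term
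\[
-\tfrac12A(\mu,0)\,\E\big[s^{(2)\top}\bV[g^{(2)}]\;\bar\zeta\;e^{ns^\top\bV[g]}\big]+\tO(n^{-2}).
\]
Under the tilt $e^{s^\top g}$, the means of $\bV[g^{(2)}]$ and $\bar\zeta$ are linear in $(s,b)$ up
to $\tO(n^{-1})$. Their covariance is
$n^{-1}\mathrm{Cov}(g_1^{(2)}(0),\zeta_1(0))+\tO(n^{-3/2})$. Up to $\tO(n^{-2})$, the added term is
therefore $n^{-3/2}e^{n\Lambda_2}$ times an odd polynomial in $(\xi,t)$ with coefficients $\tO(1)$.
Its contribution vanishes upon integration over $t$ and $\{|\tilde u|^2\le x'\}$.

By (\ref{count}), the expected signed number is
\[
F_q(x')-n^{-1}Bx'F_q'(x')+\tO(n^{-2})=F_q(x)+\tO(n^{-2}).
\]
The modified density is bounded, so the unsigned formula shows that the exceptional case
contributes $\tO(n^{-2})$. \fin

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Adler, R.J., Taylor, J.E. (2007). \emph{Random Fields and Geometry}. Springer.
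\item Almudevar, A., Field, C., Robinson, J. (2000). The density of multivariate M-estimates. \emph{Ann. Statist.} 28.
\item Bally, V., Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.
\item Barndorff-Nielsen, O.E., Cox, D.R. (1984). Bartlett adjustments to the likelihood ratio statistic and the distribution of the maximum likelihood estimator. \emph{J. Roy. Statist. Soc. B} 46.
\item Barndorff-Nielsen, O.E., Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. \emph{Biometrika} 75.
\item Chen, S.X., Cui, H. (2006). On Bartlett correction of empirical likelihood in the presence of nuisance parameters. \emph{Biometrika} 93.
\item Chen, S.X., Cui, H. (2007). On the second-order properties of empirical likelihood with moment restrictions. \emph{J. Econometrics} 141.
\item Chen, S.X., Hall, P. (1993). Smoothed empirical likelihood confidence intervals for quantiles. \emph{Ann. Statist.} 21.
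\item Ciuperca, G. (2023). Smoothed empirical likelihood estimation and automatic variable selection for an expectile high-dimensional model with possibly missing response variable. arXiv:2305.07599.
\item DiCiccio, T., Hall, P., Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19.
\item \emph{Empirical likelihood inference for distributed sparse expectile regression via Poisson subsampling} (2026). arXiv:2612.28112.
\item Franguridi, G., Gafarov, B., W\"uthrich, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.
\item Kaplan, D.M., Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. \emph{Econometric Theory} 33.
\item Koenker, R., Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.
\item Lee, T.-H., Ullah, A., Wang, H. (2018). The second-order asymptotic properties of asymmetric least squares estimation. Working paper, University of California, Riverside.
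\item Matsushita, Y., Otsu, T. (2013). Second-order refinement of empirical likelihood for testing overidentifying restrictions. \emph{Econometric Theory} 29.
\item Molanes-L\'opez, E.M., Van Keilegom, I., Veraverbeke, N. (2009). Empirical likelihood for non-smooth criterion functions. \emph{Scand. J. Statist.} 36.
\item Mykland, P.A. (1995). Dual likelihood. \emph{Ann. Statist.} 23.
\item Newey, W.K., Powell, J.L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55.
\item Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18.
\item Parente, P.M.D.C., Smith, R.J. (2011). GEL methods for nonsmooth moment indicators. \emph{Econometric Theory} 27.
\item Qin, J., Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22.
\item Skovgaard, I.M. (1990). On the density of minimum contrast estimators. \emph{Ann. Statist.} 18.
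\item Takemura, A., Kuriki, S. (2002). On the equivalence of the tube and Euler characteristic methods for the distribution of the maximum of Gaussian fields over piecewise smooth domains. \emph{Ann. Appl. Probab.} 12.
\item van der Vaart, A.W., Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Whang, Y.-J. (2006). Smoothed empirical likelihood methods for quantile regression models. \emph{Econometric Theory} 22.
\end{list}
\end{document}
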